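\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Samp}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\agp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}

\title{Randomized Batching Achieves Best-of-Both-Worlds with the Fewest Updates for the $m$-Set Semi-Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
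\maketitle

\begin{abstract}
We study the $m$-set semi-bandit, in which $m\le d/2$ of $d$ arms are played in each of $n$ rounds, when the learner must act in $B$ batches and sees feedback only between them. Even for $m=1$, the cost of this restriction in the adversarial setting was only known to lie between $n/B$ and $n/\sqrt B$. We show that the minimax regret against an oblivious adversary is
$\Theta\big(\min\{nm,\ \sqrt{nmd}+\frac nB\, m\log\frac{ed}{m}\}\big)$.
A single policy has the optimal adversarial regret $\cO(\sqrt{nmd})$, logarithmic stochastic regret, and the smallest possible order of batches. Against an adaptive adversary, who sees the actions but not the schedule, the answer changes: with $h=n/B$, the cost of batching is $mh\sqrt{\min\{B,mh,h^2\}}$ up to logarithmic factors. Thus $\sqrt n$ regret takes about $n^{1/2}$ batches against oblivious adversaries and about $n^{2/3}$ against adaptive ones, whereas a deterministic schedule takes order $n$.
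\end{abstract}

\section{Introduction}
In a combinatorial semi-bandit, a learner repeatedly picks a set of arms $A_t$ from a family $\A\subset\{0,1\}^d$. It pays $\agp{A_t,\ell_t}$ for a loss vector $\ell_t\in[0,1]^d$ and learns the losses of the arms it picked. The basic example is the $m$-set problem, where $\A$ consists of all sets of $m$ arms. It models the choice of a slate of recommendations, and $m=1$ is the multi-armed bandit.

Two kinds of environments are usually considered. For adversarial losses and $m\le d/2$, the optimal regret over $n$ rounds has order $\sqrt{nmd}$ \citep{abl14,lkls18}. For i.i.d.\ losses, the regret can be logarithmic in $n$. A Best-of-Both-Worlds (BOBW) policy has both guarantees without being told which case it faces. \citet{zlw19} obtained one by Follow-the-Regularized-Leader (FTRL).

FTRL produces new arm-selection probabilities in every round. To avoid computing them, \citet{zxsz25} turned to Follow-the-Perturbed-Leader (FTPL) with Fr\'echet noise and proved a nearly optimal BOBW guarantee, which \citet{clkh26} made optimal. FTPL leaves the probabilities implicit, but it still changes them, and needs fresh feedback, in every round. When outcomes are collected in bulk or a new policy is costly to deploy, this is the real obstacle. So we ask: \emph{how often do the arm-selection probabilities have to be revised at all?}

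The natural model is the batched bandit, and in the adversarial setting the answer was unknown even for $m=1$. \citet{ekmm21} proved that $B$ batches of lengths fixed in advance give minimax regret $\widetilde\Theta(\sqrt{nd}+n/\sqrt B)$. For policies that may choose the lengths, they proved the lower bound $\Omega(n/B)$. For fixed $d$, the number of batches needed for $\sqrt n$ regret could therefore be anywhere from $\sqrt n$ to $n$.

\subsection{Contribution}
We close this gap for all $m\le d/2$ and for both types of adversary.
\begin{itemize}
\item For oblivious adversaries we determine the minimax regret up to a universal constant, for all $n,m,d,B$ (Theorem~\ref{thm:obl}). The mean batch length enters only additively.
\item One policy is BOBW and uses $\cO(1+\sqrt{nm/d}\log(ed/m))$ batches, which is optimal (Theorem~\ref{thm:bobw}). To our knowledge, no earlier policy has $\cO(\sqrt n)$ adversarial regret with $o(n)$ batches, even for two arms.
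\item For adaptive adversaries, the model of \citet{zxsz25}, we determine the minimax regret in all four parameters up to logarithmic factors (Theorem~\ref{thm:ad}). For large $n$, BOBW then takes $\widetilde\Theta((nm)^{2/3}d^{-1/3})$ batches (Theorem~\ref{thm:adbobw}).
\end{itemize}
The upper bounds have two parts. First, we feed each importance-weighted loss to FTRL gradually. The iterates then move slowly on every sample path, and the regret keeps its order. Second, we show that a slowly moving iterate can be reproduced \emph{exactly in expectation} by reading one of its increments at a secret random time. For the adaptive lower bound, we construct an adversary that hides a trend from the learner and withdraws it once the actions suggest that it has been seen.

\subsection{Related Works}
\paragraph{Batches and Switches}
For i.i.d.\ losses, order $\log\log n$ batches suffice for the minimax rate up to logarithms \citep{prcs16,ghrz19}. Lazy algorithms for adversarial losses change their decision rarely but observe losses in every round \citep{kv05,gvw10,sk21}. For experts, \citet{at18} showed that a small budget of $B$ switches costs order $n\log(d)/B$. Theorem~\ref{thm:obl} shows that this rate survives when there is no monitoring between updates and the feedback is partial. Limiting switches of the \emph{arm} in a bandit is more costly \citep{ddkp14}. For multi-player bandits, \citet{blps20} obtain $\widetilde\cO(\sqrt n)$ regret with order $\sqrt n$ synchronizations between two players; see \citet{gan26} for many players. There, too, the players receive feedback in every round.

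\paragraph{BOBW and Borrowed Tools}
The BOBW analysis of FTPL began with \citet{hit23} and now covers matroids \citep{ch26}. Our regularizer combines those of \citet{zlw19} and \citet{zs20}, and we use the self-bounding argument of \citet{zs21}. The gradual release of losses was suggested by two points in \citet{zxsz25}: their remark that consecutive Hessians of the potential need not be close, and their use of geometric resampling \citep{nb16}, which expresses an importance weight as a waiting time. Estimating a telescoping sum by one random term is classical \citep{rg15,sl19}. Keeping the loss estimates independent of the lazy randomization is an idea of \citet{blps20}. One of our constructions applies the maximal coupling of lazy algorithms to a whole plan of future actions.

\section{Preliminaries}
This section fixes the model and describes the policy.

\subsection{The Problem Setting and Notation}
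Throughout, $1\le m\le d/2$, $1\le B\le n$, $\A=\{a\in\{0,1\}^d:\|a\|_1=m\}$ and $\K=\operatorname{conv}\A=\{w\in[0,1]^d:\sum_iw_i=m\}$. We identify actions with sets. The feedback of round $t$ is $(\ell_{t,i})_{i\in A_t}$, and the pseudo-regret is
\[
\Reg_n=\max_{a\in\A}\E\sum_{t=1}^n\agp{A_t-a,\ell_t}.
\]
A \emph{$B$-batch policy} has a private random seed and splits the rounds into at most $B$ consecutive batches. When a batch starts, the policy fixes its length and all its actions, using only the seed and the feedback from earlier batches.

The environment has its own independent seed. An \emph{adaptive} adversary chooses $\ell_t$ as a function of that seed and $A_1,\dots,A_{t-1}$. It knows the policy, but it is not shown the learner's seed or the batch boundaries. It is \emph{oblivious} if the losses do not depend on the actions. We write $R^{\rm obl}(n,B)$ and $R^{\rm ad}(n,B)$ for the minimax values of $\Reg_n$ over $B$-batch policies against these two classes.

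In the \emph{stochastic} setting the $\ell_t$ are i.i.d.\ with mean $\nu$, and we assume that the optimal action $a_\star$ is unique. For $i\notin a_\star$ put $\Delta_i=\nu_i-\max_{j\in a_\star}\nu_j$, and let $\Delta=\min_{i\notin a_\star}\Delta_i$. We abbreviate
\[
H=m\log(ed/m),\qquad \Lambda=\log(2n),\qquad h=n/B,\qquad \logit x=\log\frac{x}{1-x}.
\]
Note that $m\le H\le2\sqrt{md}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Implied constants are universal unless stated otherwise.

\subsection{Batched Policy}
\paragraph{Sampling}
For $w\in\K\cap(0,1)^d$, let $\Samp(w)$ be the law on $\A$ that gives $a$ probability proportional to
\begin{equation}\label{eq:samp}
\Big(\sum_{i\in a}(1-w_i)\Big)\prod_{i\in a}\frac{w_i}{1-w_i}.
\end{equation}
If $A\sim\Samp(w)$, then $\E A=w$ \citep{sam67}, and the coordinates of $A$ are negatively associated \citep{bj12}. The second fact is used only in Appendix~\ref{app:hide}, in the form $\E e^{\agp{y,A}}\le\prod_i\E e^{y_iA_i}$ when all $y_i$ have the same sign.

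\paragraph{Rate-Limited Leader}
Fix $\lambda\ge1$ and $t_0\ge0$, and let $\eta_t=(t+t_0)^{-1/2}$. Let $\Psi(w)=\sum_i\psi(w_i)$, where
\[
\psi(x)=-2\sqrt x+12\lambda\big(x\log x+(1-x)\log(1-x)\big).
\]
Given nonnegative loss estimates $\hat\ell_t$, put $\hat L_t=\sum_{s<t}\hat\ell_s$ and $\tilde L_1=0$, and define
\begin{equation}\label{eq:leader}
\tilde L_{t+1,i}=(\tilde L_{t,i}+8)\wedge\hat L_{t+1,i},\qquad
w_t=\argmin_{w\in\K}\ \eta_t\agp{\tilde L_t,w}+\Psi(w).
\end{equation}
We call $w_t$ the \emph{leader}. A large estimate reaches it at a rate of at most $8$ per round. Since $\psi'(x)=-x^{-1/2}+12\lambda\logit x$ diverges at both endpoints, $w_t\in(0,1)^d$.

\paragraph{Random Extrapolation}
A batched policy cannot sample from $\Samp(w_t)$, because it learns $w_t$ too late. Algorithm~\ref{alg} works in epochs of two batches. At a uniformly random round $\sigma$ of the epoch, it reads the latest increment of the leader and magnifies it. Only the rounds with $\xi_t=1$ are used for learning, and $\sigma$ has no effect on them. Within each batch the actions are i.i.d., and the horizon is not needed.

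\begin{algorithm}[ht]
\caption{Rate-limited leader with random extrapolation}\label{alg}
\DontPrintSemicolon
\KwIn{$\lambda\ge1$. Set $t_0=\lambda^2$ and $\tau=1$.}
\While{the game continues}{
Set $v=w_\tau$ and $k=\lceil\lambda/(5\eta_\tau)\rceil$. The epoch is $\{\tau,\dots,\tau+k-1\}$.\;
For each $t$ in the epoch, independently draw a fair bit $\xi_t$ and $Y_t\sim\Samp(v)$. The estimate used in \eqref{eq:leader} is $\hat\ell_{t,i}=2\xi_tY_{t,i}\ell_{t,i}/v_i$.\;
\eIf{$k=1$}{Play $A_\tau=Y_\tau$ as one batch.\;}{
Draw $\sigma$ uniformly from $\{\tau+1,\dots,\tau+k-1\}$.\;
First batch: play $A_t=Y_t$ for $\tau\le t<\sigma$.\;
Set $u=v+2(k-1)(w_\sigma-w_{\sigma-1})$.\;
Second batch: for $\sigma\le t<\tau+k$, play $Y_t$ if $\xi_t=1$, and a fresh draw from $\Samp(u)$ otherwise.\;}
Set $\tau\leftarrow\tau+k$.\;
}
\end{algorithm}

\section{Main Results}
We begin with oblivious adversaries.

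\begin{Thm}\label{thm:obl}
For all $1\le m\le d/2$ and $1\le B\le n$,
\[
R^{\rm obl}(n,B)=\Theta\Big(\min\Big\{nm,\ \sqrt{nmd}+\frac nB\,m\log\frac{ed}m\Big\}\Big).
\]
\end{Thm}

Once $n$ exceeds a large multiple of $d/m$, regret $\cO(\sqrt{nmd})$ therefore requires order $\sqrt{nm/d}\log(ed/m)$ batches. That many also suffice for BOBW. Let $\lambda_\star=1\vee(\sqrt{md}/H)$.

\begin{Thm}\label{thm:bobw}
For every $n$, Algorithm~\ref{alg} with $\lambda=\lambda_\star$ uses at most $2+22\sqrt{nm/d}\log(ed/m)$ batches. Its regret is $\cO(\sqrt{nmd})$ against every oblivious adversary, and in the stochastic setting
\begin{equation}\label{eq:sto}
\Reg_n=\cO\Big(\sum_{i\notin a_\star}\frac{\log(en)}{\Delta_i}+\frac d\Delta\Big).
\end{equation}
\end{Thm}

The schedule of Algorithm~\ref{alg} does not depend on the data. Its randomness alone overcomes the $n/\sqrt B$ lower bound for fixed schedules. An adaptive adversary, however, may detect the update from the actions. Concealing it has a price, which we determine next.

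\begin{Thm}\label{thm:ad}
Let $\Gamma=mh\sqrt{\min\{B,mh,h^2\}}$ with $h=n/B$. There are universal constants $c,C>0$ such that, for all $1\le m\le d/2$ and $1\le B\le n$,
\[
c\min\{nm,\sqrt{nmd}+\Gamma\}\le R^{\rm ad}(n,B)\le C\min\big\{nm,\sqrt{nmd}+\Gamma\log(2n)\log(ed/m)\big\}.
\]
\end{Thm}

For fixed $m$ and $d$, the cost $\Gamma$ has order $n/\sqrt B$ when $B\le\sqrt n$ and order $(n/B)^{3/2}$ when $B\ge\sqrt n$. A secret schedule thus starts to help only beyond $\sqrt n$ batches.

\begin{Thm}\label{thm:adbobw}
For every $n$ there is a policy with $\cO((nH\Lambda)^{2/3}d^{-1/3}+\Lambda)$ batches that has regret $\cO(\sqrt{nmd})$ against every adaptive adversary and satisfies \eqref{eq:sto} in the stochastic setting. Conversely, for every $C'$ there is $c'>0$ such that, for all $m,d$ and all sufficiently large $n$, the bound $R^{\rm ad}(n,B)\le C'\sqrt{nmd}$ implies $B\ge c'(nm)^{2/3}d^{-1/3}$.
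\end{Thm}

\subsection{Regret Decomposition}
Call the estimates \emph{admissible} for a filtration $(\F_t)$ if $\ell_t$ is $\F_{t-1}$-measurable, $\hat\ell_t$ is $\F_t$-measurable, and
\[
\E[\hat\ell_t\mid\F_{t-1}]=\ell_t,\qquad 0\le\hat\ell_{t,i}\le4/w_{t,i}.
\]
The regret of the leader is $V_n(a)=\E\sum_{t\le n}\agp{w_t-a,\ell_t}$. Batching adds nothing to it.

\begin{Lem}\label{lem:exact}
Run Algorithm~\ref{alg} against an oblivious adversary, and let $\F_t$ be generated by the environment's seed and $(\xi_s,Y_s)_{s\le t}$. Then $u\in\K\cap(0,1)^d$, the estimates are admissible, and $\E[A_t\mid\F_{t-1}]=w_t$. In particular, $\Reg_n=\max_aV_n(a)$.
\end{Lem}

To analyze $V_n$, continue \eqref{eq:leader} for $t>n$ with $\hat\ell_t=0$, $\eta_t=\eta_n$ and $\F_t=\F_n$. Set $1/\eta_0=0$, and define the waiting time
\[
D_{t,i}=\min\Big\{k\ge1:\sum_{s=t}^{t+k-1}\hat\ell_{s,i}\le8k\Big\}.
\]

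\begin{Lem}\label{lem:deco}
For admissible estimates and every $a\in\A$,
\[
V_n(a)\le\underbrace{\sum_{t=1}^n\sum_{i=1}^d\E\Big[\hat\ell_{t,i}\max_{1\le k\le D_{t,i}}(w_{t,i}-w_{t+k,i})\Big]}_{\text{\rm Stability Term}}
+\underbrace{\sum_{t=1}^n\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\E[\Psi(a)-\Psi(w_t)]}_{\text{\rm Penalty Term}}.
\]
\end{Lem}
\noindent Both lemmas are proved in Appendix~\ref{app:deco}.

\section{Proof Outline}
We bound the two terms and then derive the theorems. The longer arguments are in the appendices.

\subsection{Stability Term}
The rate limit makes the leader slow on every sample path, whatever the estimates are.

\begin{Lem}\label{lem:slow}
For all $t\ge1$ and all $i$,
\[
|w_{t+1,i}^{-1/2}-w_{t,i}^{-1/2}|\le12\eta_t,\qquad|\logit w_{t+1,i}-\logit w_{t,i}|\le\eta_t/\lambda.
\]
\end{Lem}
\begin{proof}
By optimality, $\psi'(w_{t,i})+\eta_t\tilde L_{t,i}$ does not depend on $i$. Up to a term independent of $i$, the difference $y_i=\psi'(w_{t+1,i})-\psi'(w_{t,i})$ therefore equals
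\[
-\eta_{t+1}(\tilde L_{t+1,i}-\tilde L_{t,i})+(\eta_t-\eta_{t+1})\tilde L_{t,i}.
\]
The first summand lies in $[-8\eta_t,0]$. The second lies in $[0,4\eta_t]$: it vanishes if $\eta_{t+1}=\eta_t$, and otherwise $\eta_t-\eta_{t+1}\le\eta_t^3/2$ and $\tilde L_{t,i}\le8t\le8\eta_t^{-2}$. Since $w_t$ and $w_{t+1}$ have the same sum, $\min_iy_i\le0\le\max_iy_i$. Hence $|y_i|\le12\eta_t$. Both summands of $\psi'$ are increasing, so each changes by at most $12\eta_t$.
\end{proof}

We will often use the following elementary fact. If $|\logit x'-\logit x|\le\delta\le1$, then
\begin{equation}\label{eq:mult}
\frac{x'}x,\ \frac{1-x'}{1-x}\in[e^{-\delta},e^\delta],\qquad|x'-x|\le2\delta\,(x\wedge(1-x)).
\end{equation}
Also $w_{1,i}=m/d$, so Lemma~\ref{lem:slow} gives a deterministic positive lower bound on $w_{t,i}$ for $t\le n$. Admissible estimates and their waiting times are therefore bounded random variables.

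\begin{Lem}\label{lem:stab}
For admissible estimates and every $a\in\A$, the stability term is at most $144\sum_{t\le n}\eta_t\,\E\sum_{i\notin a}\sqrt{w_{t,i}}$.
\end{Lem}
\begin{proof}
Fix $t$ and $i$, and write $w=w_{t,i}$ and $D=D_{t,i}$. Minimality of $D$ and nonnegativity of the estimates give
\[
8(D-1)\le\hat\ell_{t,i}+\sum_{k\ge1}\1\{D>k\}\hat\ell_{t+k,i}.
\]
The event $\{D>k\}$ is in $\F_{t+k-1}$, so the sum has conditional mean at most $\E[D-1\mid\F_t]$. Thus $\E[D\mid\F_t]\le1+\hat\ell_{t,i}/7\le2/w$. By Lemma~\ref{lem:slow} and convexity,
\[
w_{t+k,i}\ge(w^{-1/2}+12\eta_tk)^{-2}\ge w-24\eta_tkw^{3/2}.
\]
Given $\F_{t-1}$, the $(t,i)$ summand therefore has mean at most $48\eta_t\sqrt w$.

If $w\ge1/2$, then $\hat\ell_{t,i}\le8$ and $D=1$, so \eqref{eq:mult} bounds the mean by $2\eta_t(1-w)$. For every $w$, it is consequently also at most $96\eta_t(1-w)$. Use this bound for $i\in a$ and the first bound for $i\notin a$. Finally, $\sum_{i\in a}(1-w_{t,i})=\sum_{i\notin a}w_{t,i}\le\sum_{i\notin a}\sqrt{w_{t,i}}$.
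\end{proof}

\subsection{Penalty Term}
\begin{Lem}\label{lem:pen}
Let $a\in\A$, $w\in\K$ and $z=\sum_{i\notin a}w_i$. Then
$\Psi(a)-\Psi(w)\le2\sum_{i\notin a}\sqrt{w_i}+24\lambda z\log(ed/z)$.
\end{Lem}
\begin{proof}
The square roots contribute $2\sum_i\sqrt{w_i}-2m\le2\sum_{i\notin a}\sqrt{w_i}$. With $x_i=|w_i-a_i|$, the binary entropy of $w_i$ is at most $x_i\log(e/x_i)$. Since $\sum_ix_i=2z$, Jensen's inequality bounds the sum of the entropies by $2z\log(ed/z)$.
\end{proof}

We have $\eta_t\le t^{-1/2}$, $1/\eta_1\le\sqrt{t_0}+\eta_1$, and $1/\eta_t-1/\eta_{t-1}\le\eta_t$ for $t\ge2$. Put $z_t=\sum_{i\notin a}w_{t,i}\le m$. Then $\sum_{i\notin a}\sqrt{w_{t,i}}\le\sqrt{md}$ and $z_t\log(ed/z_t)\le H$. With $C_0=146$, Lemmas~\ref{lem:deco}, \ref{lem:stab} and \ref{lem:pen} yield
\begin{equation}\label{eq:V}
V_n(a)\le C_0\sqrt{t_0}\,(\sqrt{md}+\lambda H)+\sum_{t=1}^n\frac{C_0}{\sqrt t}\,\E\Big[\sum_{i\notin a}\sqrt{w_{t,i}}+\lambda z_t\log\frac{ed}{z_t}\Big].
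\end{equation}
In particular,
\begin{equation}\label{eq:Vadv}
V_n(a)=\cO\big(\sqrt{n+t_0}\,(\sqrt{md}+\lambda H)\big).
\end{equation}
Appendix~\ref{app:sto} derives the stochastic counterpart from \eqref{eq:V}.

\begin{Lem}\label{lem:sto}
In the stochastic setting, suppose that the estimates are admissible, that $w_t$ is independent of $\ell_t$ for each $t$, and that $t_0\le\lambda^2$. Then
\[
\max_aV_n(a)=V_n(a_\star)=\cO\Big(\sum_{i\notin a_\star}\frac{\log(en)}{\Delta_i}+\frac{\lambda^2H^2}{m\Delta}\Big).
\]
\end{Lem}
\noindent The independence holds for all our policies, since $w_t$ is a function of the learner's seed and the earlier losses.

\subsection{Proof for Theorems \ref{thm:obl} and \ref{thm:bobw}}
In Algorithm~\ref{alg}, let $\beta=1/\eta_\tau\ge\lambda$ at the start of an epoch. The epoch raises $\beta^2$ by at least $\lambda\beta/5$, and $(\beta+\lambda/11)^2\le\beta^2+\lambda\beta/5$. So it raises $\beta$ by at least $\lambda/11$. Since $\beta\le\lambda+\sqrt n$ up to round $n$, the number of batches is at most
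\begin{equation}\label{eq:count}
2+22\sqrt n/\lambda.
\end{equation}

For Theorem~\ref{thm:bobw}, the batch count follows from \eqref{eq:count}. We have $\lambda_\star H\le2\sqrt{md}$ and $\lambda_\star^2\le d/m$. If $n\ge d/m$, Lemma~\ref{lem:exact} and \eqref{eq:Vadv} give regret $\cO(\sqrt{nmd})$. Otherwise $\Reg_n\le nm\le\sqrt{nmd}$. Lemma~\ref{lem:sto} gives \eqref{eq:sto}.

For Theorem~\ref{thm:obl}, the trivial bound $nm$ suffices when $B<4$. When $B\ge4$, take $\lambda=1\vee(44\sqrt n/B)$. Then \eqref{eq:count} is at most $B$ and $t_0=\cO(n)$, so \eqref{eq:Vadv} is $\cO(\sqrt{nmd}+hH)$. The following lemma, proved in Appendix~\ref{app:lowobl}, completes the proof.

\begin{Lem}\label{lem:lowobl}
$R^{\rm obl}(n,B)=\Omega(\min\{nm,\sqrt{nmd}+hH\})$.
\end{Lem}

\subsection{Proof for Theorems \ref{thm:ad} and \ref{thm:adbobw}}
From now on, $\F_t$ is generated by the environment's seed and $A_1,\dots,A_t$. Against an adaptive adversary, we want $\E[A_t\mid\F_{t-1}]=w_t$ for this filtration, which contains everything the adversary sees. This is possible with a slower leader.

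\begin{Lem}\label{lem:hide}
Fix a partition of the $n$ rounds into $J$ epochs. Suppose that every epoch, with first round $\tau$ and length $k$, satisfies
\begin{equation}\label{eq:cond}
k=1\qquad\text{or}\qquad\lambda/\eta_\tau\ge13\Lambda k\sqrt{k(m\wedge k)}.
\end{equation}
There is an unbatched policy that uses the estimates $\hat\ell_{t,i}=A_{t,i}\ell_{t,i}/w_{t,i}$ and has $\E[A_t\mid\F_{t-1}]=w_t$ against every adaptive adversary. There is also a policy with at most $3J+\Lambda$ batches that plays the same $n$ actions with probability at least $1-1/n$.
\end{Lem}

The proof is in Appendix~\ref{app:hide}. The estimates of the unbatched policy are admissible, so the batched policy has regret at most $\max_aV_n(a)+2m$, with $V_n$ evaluated for the unbatched policy.

\begin{Lem}\label{lem:lowad}
If $h$ exceeds a universal constant, then $R^{\rm ad}(n,B)=\Omega(\Gamma)$.
\end{Lem}

This is proved in Appendix~\ref{app:lowad}. For bounded $h$ we have $\Gamma=\cO(m)$. Together with Lemma~\ref{lem:lowobl}, this gives the lower bound of Theorem~\ref{thm:ad}. For the upper bound, set $t_0=n$ and use the better of two policies.

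\emph{A fixed schedule.} Use batches of length $k=\lceil h\rceil$ and take $\lambda=5\sqrt k$. In the batch starting at $\tau$, play i.i.d.\ from $\Samp(w_\tau)$ and set $\hat\ell_{t,i}=A_{t,i}\ell_{t,i}/w_{\tau,i}$. During a batch, each logit of the leader moves by at most $\sqrt{k/n}/5\le1/5$. By \eqref{eq:mult}, the estimates are admissible and $\agp{w_\tau-w_t,\ell_t}\le m\sqrt{k/n}$. So \eqref{eq:Vadv} gives regret $\cO(\sqrt{nmd}+H\sqrt{nh})$, and $\sqrt{nh}=h\sqrt B$. This proves the bound if the minimum in $\Gamma$ equals $B$. It also does so if $B<4+2\Lambda$, because that minimum is at least $1$.

\emph{A secret schedule.} If $B\ge4+2\Lambda$, use epochs of length $k=\lceil12h\rceil$, cutting the last one at $n$. Then $3J+\Lambda\le B/4+3+\Lambda\le B$. The choice $\lambda=1\vee\big(13\Lambda k\sqrt{k(m\wedge k)/n}\big)$ satisfies \eqref{eq:cond}. By \eqref{eq:Vadv}, the regret is $\cO\big(\sqrt{nmd}+\Lambda Hh\sqrt{h(m\wedge h)}\big)$. This proves Theorem~\ref{thm:ad}.

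For Theorem~\ref{thm:adbobw}, take $t_0=0$ and $\lambda=\lambda_\star$. Give the epoch starting at $\tau$ the length
\[
1\vee\big\lfloor\big(\lambda_\star\sqrt\tau/(13\Lambda\sqrt m)\big)^{2/3}\big\rfloor,
\]
again cutting the last one. Then \eqref{eq:cond} holds. Since $\sqrt m/\lambda_\star\le H/\sqrt d$, at most $1+\cO((2^jH\Lambda)^{2/3}d^{-1/3})$ epochs start in $[2^j,2^{j+1})$. Summing over $j$ gives the batch count, and \eqref{eq:Vadv} and Lemma~\ref{lem:sto} give the regret bounds.

For the converse, Theorem~\ref{thm:ad} forces $\min\{nh,mh^3,h^4\}=\cO(nd/m)$ for large $n$, with a constant depending on $C'$. Hence
\[
h=\cO\big(\max\{d/m,\ (nd)^{1/3}m^{-2/3},\ (nd/m)^{1/4}\}\big).
\]
The middle term is the largest for large $n$, and $B=n/h$.

\section{Concluding Remarks}
We have determined how often an $m$-set semi-bandit policy must consult its feedback. For fixed $m$ and $d$, the BOBW guarantee takes order $\sqrt n$ batches against oblivious adversaries, and $n^{2/3}$ batches, up to logarithms, against adaptive ones.

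Several questions remain. Our bounds concern pseudo-regret. Extrapolation adds variance, and we do not claim matching high-probability bounds. Theorem~\ref{thm:ad} leaves a logarithmic gap. Our policies save feedback and deployments rather than arithmetic, since they solve \eqref{eq:leader} between batches, and an FTPL version would be of interest. Finally, extrapolation has to stay inside $\operatorname{conv}\A$, so for general action sets the answer may depend on the facets of this polytope.

\begin{thebibliography}{99}\small
\bibitem[Altschuler and Talwar(2018)]{at18} J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. \emph{COLT}, 2018.
\bibitem[Audibert et~al.(2014)]{abl14} J.-Y. Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1), 2014.
\bibitem[Br\"and\'en and Jonasson(2012)]{bj12} P.~Br\"and\'en and J.~Jonasson. Negative dependence in sampling. \emph{Scandinavian Journal of Statistics}, 39(4), 2012.
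\bibitem[Bubeck et~al.(2020)]{blps20} S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. \emph{COLT}, 2020.
\bibitem[Chen and Honda(2026)]{ch26} B.~Chen and J.~Honda. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.
\bibitem[Chen et~al.(2026)]{clkh26} B.~Chen, J.~Lee, C.~Kim, and J.~Honda. A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem. arXiv:2603.11764, 2026.
\bibitem[Dekel et~al.(2014)]{ddkp14} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014.
\bibitem[Esfandiari et~al.(2021)]{ekmm21} H.~Esfandiari, A.~Karbasi, A.~Mehrabian, and V.~Mirrokni. Regret bounds for batched bandits. \emph{AAAI}, 2021. arXiv:1910.04959, Section~7.
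\bibitem[Gan(2026)]{gan26} C.~Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
\bibitem[Gao et~al.(2019)]{ghrz19} Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem[Geulen et~al.(2010)]{gvw10} S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.
\bibitem[Honda et~al.(2023)]{hit23} J.~Honda, S.~Ito, and T.~Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. \emph{ALT}, 2023.
\bibitem[Kalai and Vempala(2005)]{kv05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.
\bibitem[Lattimore et~al.(2018)]{lkls18} T.~Lattimore, B.~Kveton, S.~Li, and C.~Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. \emph{NeurIPS}, 2018.
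\bibitem[Neu and Bart\'ok(2016)]{nb16} G.~Neu and G.~Bart\'ok. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. \emph{JMLR}, 17, 2016.
\bibitem[Perchet et~al.(2016)]{prcs16} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44(2), 2016.
\bibitem[Rhee and Glynn(2015)]{rg15} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.
\bibitem[Sampford(1967)]{sam67} M.~R. Sampford. On sampling without replacement with unequal probabilities of selection. \emph{Biometrika}, 54, 1967.
\bibitem[Shen and Lee(2019)]{sl19} R.~Shen and Y.~T. Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem[Sherman and Koren(2021)]{sk21} U.~Sherman and T.~Koren. Lazy OCO: Online convex optimization on a switching budget. \emph{COLT}, 2021.
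\bibitem[Zhan et~al.(2025)]{zxsz25} J.~Zhan, Y.~Xin, C.~Sun, and Z.~Zhang. Follow-the-perturbed-leader approaches best-of-both-worlds for the $m$-set semi-bandit problems. arXiv:2504.07307, 2025.
\bibitem[Zimmert et~al.(2019)]{zlw19} J.~Zimmert, H.~Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. \emph{ICML}, 2019.
\bibitem[Zimmert and Seldin(2020)]{zs20} J.~Zimmert and Y.~Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. \emph{AISTATS}, 2020.
\bibitem[Zimmert and Seldin(2021)]{zs21} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22, 2021.
\end{thebibliography}

\appendix

\section{Decomposition}\label{app:deco}
\subsection{Proof for Lemma \ref{lem:exact}}
Consider one epoch and put $\delta=\eta_\tau/\lambda$, so that $(k-1)\delta\le1/5$. By Lemma~\ref{lem:slow} and \eqref{eq:mult}, throughout the epoch $w_{t,i}$ and $1-w_{t,i}$ stay within a factor $e^{1/5}$ of $v_i$ and $1-v_i$. Therefore
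\[
|u_i-v_i|\le2(k-1)\cdot2\delta e^{1/5}\,(v_i\wedge(1-v_i))<v_i\wedge(1-v_i),
\]
because $\frac45e^{1/5}<1$. Also $\sum_iu_i=m$, so $u\in\K\cap(0,1)^d$.

The learner can compute $\hat\ell_t$ from its feedback, since $A_t=Y_t$ whenever $\xi_t=1$. Given $\F_{t-1}$, the bit $\xi_t$ is fair and independent of $Y_t\sim\Samp(v)$. Hence $\E[\hat\ell_t\mid\F_{t-1}]=\ell_t$, and $\hat\ell_{t,i}\le2/v_i\le4/w_{t,i}$.

If $k=1$, then $\E[A_\tau\mid\F_{\tau-1}]=v=w_\tau$. Let $k>1$. The losses do not depend on the actions, and the variables $\xi_s,Y_s,w_s$ are generated without reference to the time $\sigma$ of any epoch. So $\sigma$ is independent of $\F_{t-1}$, while $w_1,\dots,w_t$ are $\F_{t-1}$-measurable. For $t$ in the epoch,
\[
\E[A_t\mid\F_{t-1},\sigma]=v+\1\{\sigma\le t\}(k-1)(w_\sigma-w_{\sigma-1}).
\]
Averaging over $\sigma$ gives $w_\tau+\sum_{s=\tau+1}^t(w_s-w_{s-1})=w_t$. \qed

\subsection{Proof for Lemma \ref{lem:deco}}
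Put $g_t=\tilde L_{t+1}-\tilde L_t$, and choose $N\ge n$ so large that $\tilde L_{N+1}=\hat L_{n+1}$. The leader $w_t$ minimizes $F_t(w)=\agp{\tilde L_t,w}+(\Psi(w)-\Psi(a))/\eta_t$, so
\[
F_{t+1}(w_{t+1})-F_t(w_t)\ge\agp{g_t,w_{t+1}}+\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)(\Psi(w_{t+1})-\Psi(a)).
\]
Sum over $t\le N$ and use $F_{N+1}(w_{N+1})\le F_{N+1}(a)=\agp{\hat L_{n+1},a}$. This gives
\begin{equation}\label{eq:btl}
\sum_{t\le N}\agp{g_t,w_{t+1}}-\agp{\hat L_{n+1},a}\le\sum_{t=1}^n\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)(\Psi(a)-\Psi(w_t)).
\end{equation}

Now view the backlog $\hat L_{t,i}-\tilde L_{t,i}$ of arm $i$ as a stack of divisible mass. In round $t$, mass $\hat\ell_{t,i}$ is put on top, and then mass $g_{t,i}$ is removed from the top. The amount removed is $8$, or everything if less is present.

Suppose that some of the mass added in round $t$ remains after round $t+k-1$. Then each of these $k$ rounds removed $8$ units, all added in round $t$ or later, so $\sum_{s=t}^{t+k-1}\hat\ell_{s,i}>8k$. It follows that all mass added in round $t$ is removed in rounds $t,\dots,t+D_{t,i}-1$. Matching each piece of mass with its removal gives
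\[
\sum_{t\le n}\hat\ell_{t,i}w_{t,i}-\sum_{t\le N}g_{t,i}w_{t+1,i}\le\sum_{t\le n}\hat\ell_{t,i}\max_{1\le k\le D_{t,i}}(w_{t,i}-w_{t+k,i}).
\]
Sum over $i$, add \eqref{eq:btl}, and take expectations. By admissibility, the left side becomes $V_n(a)$. \qed

\section{Proof for Lemma \ref{lem:sto}}\label{app:sto}
Independence gives $V_n(a)=\sum_t\E\agp{w_t-a,\nu}$, which is largest at $a_\star$. Write $V=V_n(a_\star)$ and $z_t=\sum_{i\notin a_\star}w_{t,i}$. Then
\[
V\ge\sum_{t=1}^n\E\sum_{i\notin a_\star}\Delta_iw_{t,i}\ge\frac12\sum_{t=1}^n\E\Big[\sum_{i\notin a_\star}\Delta_iw_{t,i}+\Delta z_t\Big].
\]
Subtract this from twice \eqref{eq:V}. With $c=4C_0\lambda$,
\begin{align*}
V\le{}&2C_0\lambda(\sqrt{md}+\lambda H)+\sum_{t=1}^n\sum_{i\notin a_\star}\E\Big[2C_0\sqrt{\frac{w_{t,i}}t}-\frac{\Delta_iw_{t,i}}2\Big]\\
&+\sum_{t=1}^n\E\Big[\frac{c\,z_t}{2\sqrt t}\log\frac{ed}{z_t}-\frac{\Delta z_t}2\Big].
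\end{align*}
The first term is $\cO(d+\lambda^2H)$. It is covered by the claim, since $d\le2\sum_{i\notin a_\star}1/\Delta_i$ and $H\le H^2/(m\Delta)$. Each summand of the second term is at most $2C_0^2/(t\Delta_i)$.

In the third term, use either $z_t\log(ed/z_t)\le H$ or the maximum over all $z_t>0$. The $t$-th summand is at most
\[
f(t)=\frac c{2\sqrt t}\min\{H,\ de^{-\Delta\sqrt t/c}\}.
\]
Since $f$ is decreasing,
\[
\sum_{t\ge1}f(t)\le\int_0^\infty f(t)\,\mathrm dt=\frac{c^2}\Delta\int_0^\infty\min\{H,de^{-x}\}\,\mathrm dx\le\frac{c^2}\Delta\Big(H\log\frac dm+m\Big)\le\frac{c^2H^2}{m\Delta}.
\]
Adding the three bounds proves the lemma. \qed

\section{Proof for Lemma \ref{lem:hide}}\label{app:hide}
We define the unbatched policy epoch by epoch. Along the way we \emph{mark} some rounds, using coins that can be drawn before the game. Fix an epoch with first round $\tau$ and length $k$, and let $\delta=\eta_\tau/\lambda$.

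\paragraph{Short epochs: $k\le m$.}
Put $u_\tau=w_\tau$, and $u_s=w_\tau+k^2(w_s-w_{s-1})$ for the later rounds $s$ of the epoch. If $k>1$, then \eqref{eq:cond} gives $\delta\le1/(4k^2)$. By \eqref{eq:mult},
\[
|u_{s,i}-w_{\tau,i}|\le2k^2\delta e^{k\delta}\,(w_{\tau,i}\wedge(1-w_{\tau,i}))<w_{\tau,i}\wedge(1-w_{\tau,i}).
\]
So $u_s\in\K\cap(0,1)^d$.

For each round $t$ of the epoch, independently draw $\sigma_t$. It equals each $s\in\{\tau+1,\dots,t\}$ with probability $k^{-2}$, and equals $\tau$ otherwise. Play a fresh draw $A_t\sim\Samp(u_{\sigma_t})$. Earlier actions do not use $\sigma_t$, so it is independent of $\F_{t-1}$, and
\[
\E[A_t\mid\F_{t-1}]=w_\tau+\sum_{s=\tau+1}^t(w_s-w_{s-1})=w_t.
\]
Mark the round $\sigma_t$ whenever $\sigma_t>\tau$. The action $A_t$ needs only the feedback from before round $\sigma_t$. The expected number of marks, counted with multiplicity, is at most $1$.

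\paragraph{Long epochs: $k>m$.}
Write $P_t=\Samp(w_t)$. The policy keeps a private \emph{plan}, a list of actions for the remaining rounds of the epoch. At round $\tau$, the plan is drawn i.i.d.\ from $P_\tau$. At a later round $t$, let $y$ be the remaining plan, and let $Q$ and $Q'$ be the product laws of $P_{t-1}$ and $P_t$ on lists of that length. Draw an independent uniform $U_t\in[0,1]$. If
\[
U_t<r_t:=\big(1-Q'(y)/Q(y)\big)^+,
\]
replace the plan by a draw from the law proportional to $(Q'-Q)^+$. In every round, play the first entry of the plan and delete it.

The replacement step turns the law $Q$ into $(Q\wedge Q')+(Q'-Q)^+=Q'$. Revealing the first entry of an i.i.d.\ list leaves the rest i.i.d. By induction, given $\F_{t-1}$, the plan has law $Q$ before the step and $Q'$ after it. In particular $\E[A_t\mid\F_{t-1}]=w_t$.

Mark a round $t>\tau$ if $U_t<1/k$. The expected number of marks is again at most $1$. If $r_t\le1/k$, the plan can change in round $t$ only when $t$ is marked. We claim that
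\begin{equation}\label{eq:rare}
\P(r_t>1/k\mid\F_{t-1})\le1/(2n^2).
\end{equation}

Condition on $\F_{t-1}$. Let $A\sim P_{t-1}$ and $X=\log(P_t(A)/P_{t-1}(A))$. By \eqref{eq:samp}, Lemma~\ref{lem:slow} and \eqref{eq:mult},
\[
X=\agp{\alpha,A}+\zeta(A)+\text{constant},\qquad\alpha\in[0,2\delta]^d,\quad|\zeta|\le\delta.
\]
Here we added $\delta$ to every change of logit, which only alters the constant because $\sum_iA_i=m$. For $|s|\le1/(2\delta)$, negative association gives
\[
\E e^{s\agp{\alpha,A-w_{t-1}}}\le\exp\Big(\sum_iw_{t-1,i}(e^{s\alpha_i}-1-s\alpha_i)\Big)\le e^{4m\delta^2s^2}.
\]
Hoeffding's lemma for $\zeta$ and the Cauchy--Schwarz inequality then give $\E e^{s(X-\E X)}\le e^{9m\delta^2s^2}$ for $|s|\le1/(4\delta)$. By \eqref{eq:cond}, $\delta\le1/4$. Since $\E e^X=1$, the case $s=1$ yields $\E X\ge-9m\delta^2$. Hence
\[
\E e^{-sX}\le e^{18m\delta^2s^2}\qquad\text{for }1\le s\le1/(4\delta).
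\]
If $r_t>1/k$, then $\log(Q'(y)/Q(y))<-1/k$, and this logarithm is a sum of at most $k$ independent copies of $X$. Take $s=3k\Lambda$, which lies in the permitted range by \eqref{eq:cond}. Markov's inequality bounds the probability by
\[
\exp(-3\Lambda+162\,mk^3\delta^2\Lambda^2)\le e\,(2n)^{-3}.
\]
This proves \eqref{eq:rare}.

\paragraph{The batched policy.}
Draw all $\sigma_t$ and $U_t$ in advance. Counted with multiplicity, the number of marks is a sum of independent Bernoulli variables with mean at most $J$. It exceeds $2J+\Lambda$ with probability at most $\exp((e-1)J-2J-\Lambda)\le1/(2n)$. In that case, play a fixed action in a single batch.

Otherwise, start a batch at the beginning of each epoch and at each marked round. Follow the unbatched policy, but skip the replacement step in unmarked rounds. All actions of a batch can then be computed when it starts, and there are at most $3J+\Lambda$ batches. With common seeds, the two policies agree unless there are too many marks or $r_t>1/k$ in some round of the unbatched run. By \eqref{eq:rare}, these events have total probability at most $1/n$. \qed

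\section{Lower Bounds}
Fix a $B$-batch policy. Call a block of consecutive rounds \emph{intact} if it lies within one batch. We use two facts. Among disjoint blocks, at most $B$ are not intact. Also, the learner's seed and the losses before a block determine whether it is intact and, if it is, all its actions.

\subsection{Proof for Lemma \ref{lem:lowobl}}\label{app:lowobl}
It suffices to give random loss sequences with large expected regret against the best action in hindsight, since some realization then does at least as well.

\paragraph{The term $\min\{nm,\sqrt{nmd}\}$.}
This part is standard \citep{abl14,lkls18}; we include it to cover all parameters. Suppose first that $d<4m$. Give two groups of $m$ arms the losses $\xi_t$ and $1-\xi_t$, for independent fair bits $\xi_t$, and give the other arms loss $1$. The regret is at least $m\,\E|\sum_t(\xi_t-\frac12)|=\Omega(m\sqrt n)=\Omega(\sqrt{nmd})$.

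Now let $d\ge4m$ and $\epsilon=\frac14\wedge\sqrt{d/(24nm)}$. Under $\P_S$, the losses are independent Bernoulli variables with mean $\frac12-\epsilon$ on $S$ and $\frac12$ elsewhere. Let $T$ be a uniform $(m-1)$-set, let $i$ be uniform outside $T$, and put $S=T\cup\{i\}$. Let $N_i$ count the plays of $i$. On average, $\E_TN_i\le4nm/(3d)\le n/3$. The relative entropy of the learner's transcript under $\P_T$ with respect to $\P_S$ is at most $4\epsilon^2\E_TN_i$. By the inequalities of Pinsker and Jensen, on average
\[
\E_SN_i\le n/3+n\sqrt{8\epsilon^2nm/(3d)}\le2n/3.
\]
Given $S$, the arm $i$ is uniform in $S$. So the average regret is at least $\epsilon nm/3$.

\paragraph{The term $\min\{nm,hH\}$.}
If $h<10$, then $hH=\cO(\sqrt{nmd})$ and there is nothing to prove. Otherwise put
\[
K=B\wedge\lfloor\log_2(d/m)\rfloor,\qquad M=2\lceil4B/K\rceil,\qquad k=\lfloor h/10\rfloor.
\]
Then $8B\le KM\le10B$, so the horizon contains $K$ stages, each made of $M$ blocks of $k$ rounds.

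Fix a set $S_0$ of $2^Km$ arms. For $j=1,\dots,K$, let $S_j$ be a uniform half of $S_{j-1}$, and let $U_j$ be an independent uniform element of $\{1,\dots,M\}$. In block $U_j$ of stage $j$, the arms outside $S_j$ have loss $1$. All other losses are $0$, so the action $S_K$ has total loss $0$.

Let $N_{j,b}$ be the event that block $b$ of stage $j$ is intact. On $\{U_j=b\}\cap N_{j,b}$, the actions of this block are independent of $S_j$ given $S_{j-1}$. Their expected loss is then at least $mk/2$. Given $U_j\ge b$, the event $N_{j,b}$ is independent of $U_j$. For $b\le M/2$, therefore,
\[
\P(U_j=b,\,N_{j,b}^c)=\frac{\P(U_j\ge b,\,N_{j,b}^c)}{M-b+1}\le\frac2M\P(N_{j,b}^c).
\]
Since $\sum_{j,b}\P(N_{j,b}^c)\le B$, the regret is at least
\[
\frac{mk}2\sum_{j\le K}\sum_{b\le M/2}\P(U_j=b,\,N_{j,b})\ge\frac{mk}2\Big(\frac K2-\frac{2B}M\Big)\ge\frac{mkK}8=\Omega(\min\{nm,hH\}).
\]
The larger of the two lower bounds proves the lemma. \qed

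\subsection{Proof for Lemma \ref{lem:lowad}}\label{app:lowad}
Put
\[
k=\lfloor h/256\rfloor,\qquad W=\min\{mk,k^2\},\qquad J=B\wedge\lfloor W/384^2\rfloor,\qquad\gamma=\frac1{2\sqrt J}.
\]
Since $W\ge k$, we have $J\ge1$ when $h$ is large enough. The horizon contains $256B$ blocks of $k$ rounds.

The adversary chooses vectors $x_t\in[-1,1]^m$. For $i\le m$, arm $i$ has loss $(1-x_{t,i})/2$ and arm $m+i$ has loss $(1+x_{t,i})/2$. All other arms have loss $1/2$. With $b(a)_i=a_i-a_{m+i}$, the loss of action $a$ is $(m-\agp{b(a),x_t})/2$. Every $\theta\in\{\pm1\}^m$ equals $b(a)$ for some $a\in\A$.

\paragraph{The adversary.}
Draw $\theta$ uniformly from $\{\pm1\}^m$. Given $\theta$, draw $\eps^1,\dots,\eps^J\in\{\pm1\}^m$ with independent entries of mean $\E[\eps^j_i\mid\theta]=\gamma\theta_i$. All probabilities below refer to this mixture and to the fixed policy. The definition proceeds round by round, and each step uses only the rules for earlier rounds.

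At the start of a block, let $\mathcal H$ consist of the past actions and the vectors $\eps^j$ used so far. Let $N$ be the event that the block is intact. Call the block \emph{quiet} if $\P(N\mid\mathcal H)\ge31/32$. The first $J$ quiet blocks are \emph{active}, and $x_t=0$ outside active blocks.

In the $j$-th active block, write $\eps=\eps^j$, and let $A_{<t}$ be the actions of this block before round $t$. Define
\begin{gather*}
Z_t=\P(N\mid\mathcal H,\eps,A_{<t}),\qquad I_t=\1\{Z_s\ge\tfrac12\text{ for all rounds $s\le t$ of the block}\},\\
\pi_t=\E[\eps\mid\mathcal H,A_{<t},I_t=1],\qquad x_t=\tfrac12I_t(\eps-\pi_t).
\end{gather*}
We regard $\pi_t$ as a function of $(\mathcal H,A_{<t})$, equal to $0$ where the conditioning event is null. By construction,
\begin{equation}\label{eq:center}
\E[x_t\mid\mathcal H,A_{<t}]=0.
\end{equation}
Each $x_t$ is a fixed function of the vectors $\eps^j$ and the past actions. So each value of $\theta$ defines an adaptive adversary, and for one of them
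\begin{equation}\label{eq:avg}
\Reg_n\ge\frac12\,\E\sum_{t=1}^n\agp{\theta-b(A_t),x_t}.
\end{equation}

In the next two steps we fix the $j$-th active block and condition on $\mathcal H$. This conditioning fixes $\eps^1,\dots,\eps^{j-1}$ and otherwise only restricts the learner's seed. Hence $(\theta,\eps)$ remains independent of the seed, and the pairs $(\theta_i,\eps_i)$ remain independent over $i$. Put $\mu^j_i=\E[\theta_i\mid\eps^1,\dots,\eps^{j-1}]$. Then $\eps$ has mean $\bar\eps=\gamma\mu^j$, and each coordinate has variance in $[3/4,1]$. The event $N$ is independent of $\eps$. Given $N$, the actions of the block are also independent of $\eps$.

\paragraph{The learner gains little.}
Let $p_t$ be the law of $A_t$ given $(\eps,A_{<t})$, and let $q_t$ be its law given $(N,\eps,A_{<t})$. By the last observation, $q_t$ can be taken to depend on $A_{<t}$ alone. Put $\rho_t=\sum_a(\sqrt{p_t(a)}-\sqrt{q_t(a)})^2$. Bayes' rule gives $Z_{t+1}=Z_tq_t(A_t)/p_t(A_t)$, so
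\[
\E\big[\sqrt{Z_{t+1}}\mid\eps,A_{<t}\big]=\sqrt{Z_t}\,(1-\rho_t/2).
\]
Summing over the block gives $\sum_t\E[\sqrt{Z_t}\rho_t]\le2$. Since $I_t\le\sqrt{2Z_t}$,
\begin{equation}\label{eq:hell}
\sum_t\E[I_t\rho_t]\le3.
\end{equation}

Let $f_t(a)=\agp{b(a),x_t}$, so that $|f_t|\le mI_t$. A conditional mean minimizes the conditional second moment, and $I_t\le2Z_t$. Therefore
\begin{align}
\E\sum_aq_t(a)f_t(a)^2&\le\frac14\,\E\Big[I_t\sum_aq_t(a)\agp{b(a),\eps-\bar\eps}^2\Big]\notag\\
&\le\frac12\,\E\Big[\1_N\sum_aq_t(a)\agp{b(a),\eps-\bar\eps}^2\Big]\le\frac m2.\label{eq:second}
\end{align}
The last step holds because, given $N$, the vector $\eps$ has independent coordinates and is independent of $q_t$.

By \eqref{eq:center}, $\E\sum_aq_t(a)f_t(a)=0$. Use the identity $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$, the Cauchy--Schwarz inequality and \eqref{eq:second} to get
\[
\E\agp{b(A_t),x_t}=\E\sum_a(p_t(a)-q_t(a))f_t(a)\le m\,\E[I_t\rho_t]+\sqrt{2m\,\E[I_t\rho_t]}.
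\]
Summing over the $k$ rounds and applying \eqref{eq:hell} gives
\begin{equation}\label{eq:gain}
\sum_t\E\agp{b(A_t),x_t}\le3m+\sqrt{6mk}\le\frac{6mk}{\sqrt W}.
\end{equation}

\paragraph{The comparator gains more.}
Write $\mu=\mu^j_i$. Given $\eps$, the actions carry no further information about $\theta$. So
\[
\E[\theta_i\mid\eps,A_{<t}]=\frac{\mu+\gamma\eps_i}{1+\gamma\mu\eps_i}.
\]
As a function of $\eps_i\in\{\pm1\}$, this is affine with slope
\[
\kappa^j_i=\frac{\gamma(1-\mu^2)}{1-\gamma^2\mu^2}\in[\gamma(1-\mu^2),\gamma].
\]
By \eqref{eq:center}, $\E[\theta_ix_{t,i}]=\frac12\kappa^j_i\,\E[I_t(\eps_i-\pi_{t,i})^2]$.

The process $1-Z_t$ is a nonnegative martingale that starts at a value at most $1/32$. Doob's inequality gives $\P(I_t=0)\le1/16$. Given $N$, the vector $\pi_t$ is independent of $\eps$. Hence
\[
\E[I_t(\eps_i-\pi_{t,i})^2]\ge\E[\1_N(\eps_i-\pi_{t,i})^2]-4\P(I_t=0)\ge\frac{31}{32}\cdot\frac34-\frac14\ge\frac14.
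\]
Summing over the block gives
\begin{equation}\label{eq:comp}
\sum_t\E\agp{\theta,x_t}\ge\frac{k\gamma}8\sum_{i=1}^m\big(1-(\mu^j_i)^2\big).
\end{equation}

\paragraph{Summing over the blocks.}
We now remove the conditioning on $\mathcal H$. A block that is not quiet fails to be intact with conditional probability above $1/32$. So the expected number of such blocks is at most $32B$. By Markov's inequality, with probability at least $3/4$ there are at least $128B\ge J$ quiet blocks, and then all $J$ active blocks occur.

The martingale $(\mu^j_i)_j$ starts at $0$, and its increments have conditional variance at most $(\kappa^j_i)^2\le\gamma^2$. Thus $\E(\mu^j_i)^2\le J\gamma^2=1/4$, and
\[
\E\big[\1\{\text{the $j$-th active block occurs}\}\,(1-(\mu^j_i)^2)\big]\ge\tfrac34-\tfrac14=\tfrac12.
\]
Combining \eqref{eq:avg}, \eqref{eq:gain} and \eqref{eq:comp}, we obtain
\[
2\Reg_n\ge\frac{Jmk\gamma}{16}-\frac{6Jmk}{\sqrt W}=mk\sqrt J\Big(\frac1{32}-6\sqrt{\frac JW}\Big)\ge\frac{mk\sqrt J}{64}.
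\]
Since $k=\Theta(h)$ and $J=\Theta(\min\{B,mh,h^2\})$, this is $\Omega(\Gamma)$. \qed

\end{document}
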